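# The Limits of Length-Generalization in Bayes Composition of Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many objects can be generated by the Bayes composition, which combines conditional diffusion models against an unconditional background. Bradley et al. (2025) proved that score addition composes any number of objects given a suitable background model. They suggested that the unconditional model can approximately play this role when training scenes are cluttered. We determine how far this can go with exact scores, in their setting of objects at disjoint locations.

Suppose that training scenes contain at most $K$ objects and that prompts specify where objects appear. We show: (1) for any number of prompts and any nonnegative guidance weights, stochastic sampling produces at most $2K-1$ visible objects, of total intensity at most $K$, and both bounds are attained; (2) in the cluttered setting, requesting more than $K$ objects produces either no visible object or exactly $K-1$ objects, with every other request frozen at intensity exactly $1/2$; and (3) for binary scenes, a version of the intensity bound holds at every positive noise level, even under adaptive guidance.

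## 1 Introduction

Adding the scores of pretrained diffusion models sometimes generates images that none of the models saw in training (Liu et al., 2022; Du et al., 2023). A basic example is *length-generalization*. We train on scenes with one to five objects, each labeled by the location of one object, and then ask for nine objects at once. The usual recipe is the *Bayes composition*, which samples with the score

$$\nabla\log p_u^\sigma+\sum_{i=1}^k w_i\left(\nabla\log p_i^\sigma-\nabla\log p_u^\sigma\right).\tag{1}$$

Here $p_u$ is the unconditional distribution, the $p_i$ are conditionals, the $w_i\ge0$ are guidance weights, and $\sigma$ is the noise level.

Bradley et al. (2025) explained why a related recipe works. Replace $p_u$ by a background that forms *Factorized Conditionals* with the $p_i$, such as a model of empty scenes. Then unit weights compose any number of objects exactly. With the unconditional background, their experiments fail on single-object data but succeed on cluttered data, and they argue that clutter makes the factorization approximately true. They also observe that the noiseless product of densities cannot leave the training support. That observation does not limit the sampler, which uses positive noise levels and can leave the support.

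Can their guarantee be extended to the unconditional background, and if so, to how many objects?

A toy calculation suggests the answer. Let each location be one pixel, equal to $1$ if an object is present and $0$ otherwise. Let training scenes have at most five objects, and compose nine conditionals with unit weights. Suppose that more than five pixels of the current image exceed $1/2$. At low noise, the unconditional denoiser returns exactly five objects, and each conditional denoiser returns at most five. The composed denoiser therefore has total intensity at most

$$9\cdot5-8\cdot5=5.$$

This budget can be spread over nine pixels at intensity $5/9$, each closer to an object than to the background. It cannot be spread in this way over ten.

We show that this budget is a general obstruction, and we determine how the sampler spends it. For cluttered data, the stochastic sampler almost surely does not spread it evenly. Unless every object fades, it completes four objects and holds the other requested ones exactly halfway between object and background.

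### 1.1 Contributions and Organization

Section 3 defines the setting and describes where the sampler can end. In Section 4 we prove that at most $\lfloor K/a\rfloor$ objects reach any intensity $a>1/2$ (Theorem 4.1), and that this is sharp for every $K$ and $a$ (Proposition 4.2). In Section 5 we classify the outputs in the cluttered setting, for arbitrary object appearances, backgrounds and scene probabilities (Theorem 5.1). Section 6 gives the bound at positive noise (Theorem 6.1). Section 7 compares these results with published experiments. The appendices contain all deferred proofs.

## 2 Related Work

**Composition and length-generalization.** The closest work is Bradley et al. (2025). Their Appendix G.1 treats binary scenes with $K=1$. It shows that the Bayes composition of all $L$ locations, restricted to constant images, peaks at intensity $1/L$. Their Appendix G.2 shows that, for Bernoulli clutter with no cap on the count, the unconditional distribution approaches a factorized one. Neither calculation follows the sampler. Soiffer et al. (2026) study score estimation error in out-of-distribution compositions, whereas our obstruction holds for exact scores. Kamb and Ganguli (2024) and Bradley (2025) study generalization caused by locality of the learned model. To our knowledge, no earlier work gives a sharp bound on the number of objects that a Bayes composition can generate.

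**Endpoints of guided sampling.** Chidambaram et al. (2024) show that strong guidance moves samples toward the boundary of the support. Liu and Zuazua (2026, Theorems 2.5 and 3.3) prove that mixing the scores of two finitely supported laws gives trajectories that converge to "nearest-support equilibria". Our convergence lemma adapts their equilibrium equation, finiteness argument and use of limiting paths to several laws. The preprint arXiv:2612.47173 studies deterministic fields on a common finite support, and shows that a signed combination of three fields can attract positive mass to a tie between training points. We also need to exclude unstable equilibria, in the spirit of Pemantle (1990). These endpoint lemmas serve as tools here, and we prove the versions we use.

## 3 Scenes, Prompts and Samplers

### 3.1 Defining the Sampler

Let $p^\sigma=p*\mathcal N(0,\sigma^2I)$. The denoiser $D_i(x,\sigma)=x+\sigma^2\nabla\log p_i^\sigma(x)$ is the posterior mean under $p_i$. Put $W=\sum_{i=1}^kw_i$ and $w_u=1-W$. A sum $\sum_i$ without limits runs over $u,1,\dots,k$, so the denoiser corresponding to (1) is $D=\sum_iw_iD_i$. With $\sigma=e^{-\tau}$, the sampler is

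$$dX_\tau=\alpha\big(D(X_\tau,\sigma)-X_\tau\big)\,d\tau+\sqrt2\,\eta\,\sigma\,dB_\tau,\qquad\alpha=1+\eta^2.\tag{2}$$

The choice $\eta=0$ is the probability-flow ODE (DDIM), $\eta=1$ is the reverse SDE (DDPM), and $\eta>1$ adds Langevin correction. Variance-preserving schedules differ only by rescaling. Except in Section 6, the weights are constant and the initialization is arbitrary.

### 3.2 Defining the Data

**Definition 3.1 (Scenes).** Partition the coordinates of $\mathbb R^n$ into $L$ blocks, called *locations*, and write $x_j$ for block $j$ of $x$. Each location has two disjoint, nonempty, finite sets of patches: backgrounds $\mathcal B_j$ and objects $\mathcal O_j$. A *scene* is an image $s$ with $s_j\in\mathcal B_j\cup\mathcal O_j$ for all $j$. Its *layout* is $\{j:s_j\in\mathcal O_j\}$.

Fix $K_0\in\{0,1\}$ and $1\le K\le L$. The unconditional $p_u$ is any distribution whose support $S_u$ is the set of all scenes with between $K_0$ and $K$ objects.

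**Definition 3.2 (Prompts).** A *prompt* is any distribution $p_i$ with support $S_i\subseteq S_u$. It is a *layout prompt* if membership of a scene in $S_i$ depends only on its layout. It is a *location prompt for $j$* if $S_i$ consists of all scenes in $S_u$ with an object at $j$.

**Definition 3.3 (Intensity).** The *intensity* of an image $x$ at location $j$ is

$$I_j(x)=\frac{\operatorname{dist}(x_j,\mathcal B_j)}{\operatorname{dist}(x_j,\mathcal B_j)+\operatorname{dist}(x_j,\mathcal O_j)}.$$

The location is *visible* if $I_j(x)>1/2$, that is, if it is closer to an object than to a background.

Only supports are constrained, so probabilities and correlations are arbitrary. Experiments B and C in Figure 3 of Bradley et al. correspond to location prompts with $K_0=1$, and with $K=1$ and $K=5$ respectively. The *binary model* has one pixel per location, $\mathcal B_j=\{0\}$ and $\mathcal O_j=\{1\}$. There, $I_j(x)=x_j$ whenever $x_j\in[0,1]$.

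### 3.3 Where Does the Sampler End?

Let $N_i(x)$ be the set of points of $S_i$ nearest to $x$, and define

$$\Phi(x)=\tfrac12\sum_iw_i\operatorname{dist}(x,S_i)^2,\qquad\varphi_x(y)=\sum_iw_i\max_{s\in N_i(x)}\langle y,s-x\rangle.$$

For small $y$,

$$\Phi(x+y)=\Phi(x)-\varphi_x(y)+\tfrac12|y|^2.\tag{3}$$

We call $x$ an *equilibrium* if $x=\sum_iw_iv_i$ for some $v_i\in\operatorname{conv}N_i(x)$. We call it *stable* if $\varphi_x$ has a local maximum somewhere in $\mathbb R^n$.

**Lemma 3.4 (Convergence).** *Almost surely, $X_\tau$ converges to an equilibrium, which we call the output. Every local minimizer of $\Phi$ is a stable equilibrium, and if $\eta>0$ it is the output with positive probability.*

**Lemma 3.5 (Stability).** *If $\eta>0$, the output is almost surely stable.*

Both lemmas hold for arbitrary finite supports and real weights summing to one. They are proved in Appendix A.

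## 4 How Far Can the Bayes Composition Length-Generalize?

**Theorem 4.1 (Intensity Budget).** *Compose any number of prompts with any weights $w_1,\dots,w_k\ge0$. Assume one of the following:*

- *(a) all prompts are layout prompts, and $\eta>0$;*
- *(b) for each $j$, $\mathcal B_j=\{0\}$ and all patches in $\mathcal O_j$ have the same norm. The prompts and $\eta\ge0$ are arbitrary.*

*Then almost surely the output $x$ satisfies*

$$\sum_{j\ \mathrm{visible}}I_j(x)\le K.$$

*In particular, at most $\lfloor K/a\rfloor$ locations have intensity at least $a>1/2$, and at most $2K-1$ are visible.*

Thus the sampler never produces $K+1$ complete objects, and it produces fewer than $2K$ even if we round each location to its nearest patch. By contrast, Theorem 5.3 of Bradley et al. composes all $L$ objects from single-object data, given a factorized background.

*Proof.* Part (a) is proved in Appendix B. For (b), let $V$ be the set of visible locations. We may assume $|V|>K$, since $I_j\le1$. For $j\in V$, let $o_j$ be an object patch nearest to $x_j$. Because the norms are equal, $o_j$ maximizes $\langle x_j,o\rangle$ over $\mathcal O_j$, and visibility makes this maximum positive. Define

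$$\ell(y)=\sum_{j\in V}\frac{\langle x_j,y_j\rangle}{\langle x_j,o_j\rangle}.$$

Then $\ell\le K$ on $S_u$. Every scene in $N_u(x)$ has exactly $K$ objects, all located in $V$ and all nearest to the corresponding $x_j$. Hence $\ell=K$ on $N_u(x)$, and the equilibrium equation gives

$$\ell(x)\le WK+(1-W)K=K.$$

Finally, $\langle x_j,o_j\rangle\le|x_j|(|x_j|+|x_j-o_j|)$, so the $j$-th term of $\ell(x)$ is at least $I_j(x)$. ∎

**Proposition 4.2 (Sharpness).** *Let $K\le m\le2K-1$, and take the binary model with $L\ge m$. There are $m$ layout prompts whose unit-weight composition almost surely outputs $m$ objects of intensity $K/m$, for every $\eta\ge0$.*

*Proof.* Whenever the prompts are point masses at scenes $s^i$ and $W\ge1$, we have

$$\Phi(x)=\tfrac12|x|^2-\sum_{i=1}^kw_i\langle x,s^i\rangle+(W-1)\max_{s\in S_u}\big(\langle x,s\rangle-\tfrac12|s|^2\big)+\text{const}.\tag{4}$$

This function is strictly convex, and the equilibrium equation is its optimality condition. So the equilibrium is unique.

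Let $s^i$ have objects at $i,\dots,i+K-1$, taken cyclically in $[m]$. Put $x=\frac Km\mathbf 1_{[m]}$. Since $K/m>1/2$, the set $N_u(x)$ consists of the indicators of all $K$-subsets of $[m]$, and their average is $x$. As $x=K\mathbf 1_{[m]}-(m-1)x$, it is the equilibrium. Apply Lemma 3.4. ∎

Taking $m=\lfloor K/a\rfloor$ attains the bound of Theorem 4.1 for each $a\in(1/2,1]$.

**Remark 4.3 (Nonnegative weights are needed).** In the binary model with $K=1$, give weight $1$ to $k<L$ location prompts and weight $-(k-1)/(L-k)$ to each of the others. Then $D$ is constant, and the output has $k$ complete objects.

**Remark 4.4 (One of (a) and (b) is needed).** Let $K=K_0=1$, $\mathcal B_j=\{0\}$ and $\mathcal O_j=\{1,2\}$. Compose the point masses at $2e_1,\dots,2e_k$, with $k\ge3$ and unit weights. At $x=(1+\frac1k)\mathbf 1_{[k]}$, the nearest scenes are $e_1,\dots,e_k$, and $x=2\cdot\mathbf 1_{[k]}-\frac{k-1}k\mathbf 1_{[k]}$. By (4), $x$ is the output, and it has $k$ visible objects. Here the prompts add bright objects while the unconditional subtracts dim ones.

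## 5 What Does Clutter Achieve?

Proposition 4.2 uses prompts that describe entire layouts. In the cluttered setting each prompt fixes just one object, and we can describe the output much more precisely.

**Theorem 5.1 (Outputs under Clutter).** *Compose location prompts for the requested locations $1,\dots,k$, with weights $w_i\ge1$ and $\eta>0$. Almost surely, the output has one of the following forms.*

1. ***Success.*** *It is a scene in $S_u$ with an object at every requested location.*
2. ***Ghosts.*** *Exactly $K-1$ locations, requested or not, carry object patches. At least two requested locations remain. Each of them is the midpoint of an object patch and a background patch, and has intensity exactly $1/2$. All other locations carry background patches.*
3. ***Blank.*** *No location is visible.*

*If $K_0=0$, form 1 or form 2 always occurs. If $k>K$, form 1 is impossible, and form 2 has positive probability provided $K\ge2$ or $K_0=0$.*

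So asking for more than $K$ objects always yields *fewer* than $K$ visible ones. The threshold $1/2$ in Theorem 4.1 is also exact: fewer than $2K$ locations can exceed it, but arbitrarily many can attain it.

*Proof (sketch).* The $K$ largest apparent objects compete for the unconditional model's $K$ slots. If several partial objects share two or more slots, one of them can break away and become complete, so the equilibrium is unstable. This leaves a single shared slot, which cannot keep two objects above intensity $1/2$. Below $1/2$, the unconditional model ignores an object as long as some other object is visible, and the prompt pushes it back up. The full proof is in Appendix C. ∎

**Remark 5.2 (No cap on the count).** If $K=L$ and $K_0=0$, ghosts are impossible, since they occupy at least $K+1$ locations. The sampler then almost surely produces every requested object, with no independence assumption. In this case no length-generalization is being requested.

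**Remark 5.3 (Blank images).** In the binary model with $K=K_0=1$, the location prompts are the point masses $e_i$. By (4), the unit-weight output is exactly $\frac1k\mathbf 1_{[k]}$, for every $\eta\ge0$. If $k\ge3$, then near this point all nearest scenes have one object, whatever the value of $K$. It therefore remains a local minimizer of $\Phi$ under clutter, and for $\eta>0$ it is the output with positive probability.

## 6 Positive Noise and Adaptive Guidance

One might hope to evade the budget by stopping early, or by changing the weights in response to the current image. In the binary model we can rule out both.

**Theorem 6.1 (Budget at Positive Noise).** *Take the binary model with arbitrary prompts and any $\eta\ge0$. Let $X$ solve (2), started from $\mathcal N(0,\sigma_0^2I)$ at noise level $\sigma_0$. Allow any progressively measurable weights $w_1,\dots,w_k\ge0$ whose sum is at most $\overline W$. Put $\Lambda=\max_{s\in S_u}\log(1/p_u(s))$. Then at every noise level $\sigma\le\sigma_0$,*

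$$\mathbb E\sum_{j=1}^L(2X_j-1)_+\le K+\varepsilon_\sigma,\qquad\varepsilon_\sigma=\sigma\Big(5+3\log\frac{\sigma_0}\sigma\Big)\sqrt{L(L+\overline W\Lambda)}.$$

The proof is in Appendix D. The sum on the left is $2$-Lipschitz in $\ell_1$, and it is at least $k$ on any image with $k$ complete objects. Any projective composition of $k$ location prompts, with respect to their locations, is supported on such images. Hence the sampler is at $\ell_1$-Wasserstein distance at least $(k-K-\varepsilon_\sigma)/2$ from *every* such projective composition.

## 7 Practical Implications

Our results assume exact scores, disjoint locations, and a training support containing all admissible scenes. The comparisons with experiments below are interpretations, since trained CLEVR models do not satisfy these assumptions exactly.

**Single-object data.** Remark 5.3 gives intensity $1/k$. Two objects lie on the boundary of visibility, and larger requests fade. This agrees with Table 1 of Bradley et al., where two prompts often succeed but four prompts give no correctly placed object in 77 of 100 samples.

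**Cluttered data.** The same table reports six objects in 98 of 100 samples after training on at most five. Within the scope of our theorems, no amount of clutter allows exact scores to produce six complete objects. Bradley et al. note that their learned unconditional model sometimes exceeds the training count. Our results indicate that some such departure from the idealized model is essential.

Theorem 5.1 also suggests why clutter helps. In the ghost outcome, every missing object lies exactly on the decision boundary. Rounding each location to its nearest patch, with ties broken toward objects, then recovers all $k$ requests for any $k$. A slight bias of a learned denoiser could play this role.

**Corrected samplers.** MCMC and Feynman–Kac methods (Du et al., 2023; Skreta et al., 2025) aim to sample the density proportional to $\prod_i(p_i^\sigma)^{w_i}$. For finite supports this product is within constant factors of $\sigma^{-n}e^{-\Phi/\sigma^2}$. As $\sigma\to0$, it concentrates on the global minimizers of $\Phi$, which are stable equilibria. Our proofs of the budget and the classification apply to every stable equilibrium, so perfect correction does not remove the obstruction.

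## 8 Conclusion

We have determined the capacity of the Bayes composition for layout prompts with exact scores. It can spread $K$ objects' worth of intensity over $2K-1$ visible objects, and no further. With the location prompts used for cluttered data, the stochastic sampler gains no visible objects at all. The unlimited length-generalization proved for factorized backgrounds therefore does not extend to the unconditional background.

## A Proofs of Lemmas 3.4 and 3.5

For a finite set $S$, define the convex function

$$\psi_S(x)=\max_{s\in S}\big(\langle x,s\rangle-\tfrac12|s|^2\big).$$

Then $\partial\psi_{S_i}(x)=\operatorname{conv}N_i(x)$. Also $\Phi=\frac12|x|^2-\Psi$, where $\Psi=\sum_iw_i\psi_{S_i}$. In particular, $\Phi$ is coercive.

### A.1 Proof of Lemma 3.4

**There are finitely many equilibria.** Suppose that equilibria $x$ and $x'$ have the same nearest sets $N_i$. Equidistance makes $x-x'$ orthogonal to all differences of points within each $N_i$. The equilibrium equations place $x-x'$ in the span of those differences. Hence $x=x'$, and there are only finitely many choices of nearest sets.

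**Limiting paths descend.** Write (2) as $dX=\alpha(D-X)\,d\tau+dM$. The martingale $M$ has bounded quadratic variation, so it converges almost surely. Since $D$ is bounded, $X$ is almost surely bounded.

Consider any sequence of solutions, driven by continuous paths $M$ and started from bounded points at times $\tau_m\to\infty$. Suppose the oscillation of $M$ after $\tau_m$ tends to zero. Shift the starting times to zero. Along a subsequence, the solutions converge locally uniformly to a Lipschitz path $\gamma$, and the denoisers $D_i$ along them converge weakly in $L^2_{\rm loc}$ to functions $v_i$. In the limit, $\gamma'=\alpha(\sum_iw_iv_i-\gamma)$.

The denoiser $D_i(\cdot,\sigma)$ is the gradient of the convex function

$$\sigma^2\log\sum_sp_i(s)\exp\big((\langle x,s\rangle-\tfrac12|s|^2)/\sigma^2\big),$$

which converges uniformly to $\psi_{S_i}$. Passing to the limit in the subgradient inequality gives $v_i(t)\in\partial\psi_{S_i}(\gamma(t))$ for almost every $t$. Therefore $(\psi_{S_i}\circ\gamma)'=\langle v_i,\gamma'\rangle$ almost everywhere, and

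$$(\Phi\circ\gamma)'=-|\gamma'|^2/\alpha.$$

So $\Phi\circ\gamma$ is nonincreasing. If it is constant, then $\gamma$ rests at an equilibrium.

**Late upcrossings are impossible.** Let $c<c'$, where $c$ is not the value of $\Phi$ at an equilibrium. We claim that there are $\tau^*$ and $\epsilon>0$ such that

$$\tau\ge\tau^*,\quad\Phi(X_\tau)\le c,\quad\sup_{t\ge\tau}|M_t-M_\tau|\le\epsilon\quad\Longrightarrow\quad\Phi(X_t)<c'\ \text{ for all }t\ge\tau.\tag{5}$$

Otherwise, take a sequence of violations with $\tau\to\infty$ and $\epsilon\to0$. Start each at its last visit to level $c$ before it reaches $c'$. A limiting path $\gamma$ starts at level $c$ and descends, so the crossing durations tend to infinity. Then $\Phi\circ\gamma\ge c$ as well. Hence $\gamma$ is an equilibrium at level $c$, a contradiction.

**Convergence.** By (5), $\Phi(X_\tau)$ converges almost surely, since otherwise we could choose $c<c'$ between its lower and upper limits. Every limiting path of $X$ thus has constant $\Phi$, so every accumulation point is an equilibrium. The accumulation set is connected and finite, so $X$ converges.

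**Local minimizers.** Let $x$ be a local minimizer. By (3) and homogeneity, $\varphi_x\le0$, so $x$ is stable and is a strict local minimizer. If $x$ were not an equilibrium, a separating hyperplane would give a vector $y$ with $\langle y,\sum_iw_iv_i-x\rangle>0$ for all $v_i\in\operatorname{conv}N_i(x)$. Choosing each $v_i$ to maximize $\langle y,\cdot\rangle$ would give $\varphi_x(y)>0$. So $x$ is an equilibrium.

Choose a closed ball $Q$ around $x$ that contains no other equilibrium and satisfies $\min_{\partial Q}\Phi>\Phi(x)$. Apply (5) with $\Phi(x)<c<c'<\min_{\partial Q}\Phi$. If $\eta>0$, then at any late time $\tau$ the law of $X_\tau$ has full support, by Girsanov's theorem. With positive probability, $X_\tau\in Q\cap\{\Phi<c\}$ and the independent future noise satisfies (5). On this event $X$ stays in $Q$ and converges to $x$. ∎

### A.2 Proof of Lemma 3.5

Fix an unstable equilibrium and translate it to the origin. Write $N_i=N_i(0)$ and $\varphi=\varphi_0$. Since there are finitely many equilibria, it suffices to show that $\mathbb P(X_\tau\to0)=0$. Define

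$$U(z)=\sum_iw_i\log\sum_{s\in N_i}p_i(s)e^{\langle z,s\rangle}.$$

This function has bounded first and second derivatives, and $|U-\varphi|\le C_0$ for a constant $C_0$. With $t=e^{2\tau}$ and $Z_t=tX_\tau$, equation (2) becomes

$$dZ_t=\big(\tfrac\alpha2\nabla U(Z_t)+\xi_t\big)\,dt+\eta\,d\widetilde B_t,\qquad\xi_t=\tfrac\alpha2\big(D(X_\tau,\sigma)-\nabla U(Z_t)\big)+\big(1-\tfrac\alpha2\big)X_\tau,$$

where $\widetilde B$ is a Brownian motion. On the event $X_\tau\to0$, the $i$-th posterior concentrates on $N_i$, whose points have equal norm. On that event, therefore, $\xi_t\to0$ and $Z_t/t\to0$.

Let $\overline Z$ solve the same equation with $\xi=0$. It is reversible with respect to $\mu(dz)=e^{\kappa U(z)}dz$, where $\kappa=\alpha/\eta^2$. Its Dirichlet form is $\frac{\eta^2}2\int|\nabla f|^2d\mu$. We show that $\overline Z$ escapes at linear speed, and then compare it with $Z$.

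**Uniform ascent.** The function $\varphi$ is piecewise linear and has no local maximum. Its directional derivative $\varphi'(z;\cdot)$ takes only finitely many forms as $z$ varies. So there is $c>0$ such that every $z$ has a unit direction of slope at least $2c$.

Consequently, $\varphi(z+v)-c|v|$ attains its maximum over $|v|\le R$ on the boundary. At that maximizer, $\varphi(z+v)\ge\varphi(z)+cR$. Take a sufficiently fine net $v_1,\dots,v_J$ of the unit sphere, independent of $z$ and $R$. Since $\varphi$ is Lipschitz, the sets

$$A_l=\{z:U(z+Rv_l)\ge U(z)+cR/2-2C_0\}$$

cover $\mathbb R^n$. Fix $R$ such that $e^{\kappa(cR/2-2C_0)}\ge4J$.

**A spectral bound.** For smooth, compactly supported $f$,

$$f(z)^2\le2f(z+Rv_l)^2+2R^2\int_0^1|\nabla f(z+rRv_l)|^2\,dr.$$

Integrate over $A_l$ against $\mu$, change variables, and sum over $l$. This gives

$$\int f^2d\mu\le\frac12\int f^2d\mu+2JR^2e^{\kappa R\operatorname{Lip}(U)}\int|\nabla f|^2d\mu.$$

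By the spectral theorem, the semigroup of $\overline Z$ has norm at most $e^{-\lambda T}$ on $L^2(\mu)$ at time $T$, for some $\lambda>0$.

Girsanov's theorem and Cauchy–Schwarz give

$$\mathbb E_z|f(\overline Z_1)|\le C\big(\mathbb Ef(z+\eta B_1)^2\big)^{1/2}\le C(z)\|f\|_{L^2(\mu)}.$$

The second inequality holds because $U$ is Lipschitz. Also, $\mu(\{|z|\le r\})$ grows at most exponentially in $r$. Combining these facts, for a sufficiently small $\delta>0$,

$$\mathbb P_z(|\overline Z_T|\le\delta T)\le C'(z)e^{-\lambda T/2}\qquad(T\ge1).\tag{6}$$

**Comparison.** Fix $\epsilon>0$ with $\epsilon^2<\lambda\eta^2/2$, and fix a late integer time $t_1$. Let $E_T$ be the event that $|\xi_t|\le\epsilon$ throughout $[t_1,t_1+T]$ and $|Z_{t_1+T}|\le\delta T$.

Starting at $t_1$, modify $Z$ by switching $\xi$ off permanently once its norm exceeds $\epsilon$. The modified process agrees with $Z$ on $E_T$. Given $Z_{t_1}=z$, its law over this interval has a Girsanov density with respect to that of $\overline Z$, with second moment at most $e^{\epsilon^2T/\eta^2}$. By Cauchy–Schwarz and (6),

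$$\mathbb P(E_T\mid Z_{t_1}=z)\le C'(z)^{1/2}\exp\Big(\frac{\epsilon^2T}{2\eta^2}-\frac{\lambda T}4\Big)\longrightarrow0.$$

If $X_\tau\to0$, then for some integer $t_1$ the event $E_T$ holds for all large $T$. Fatou's lemma and a union bound over $t_1$ show that this has probability zero. ∎

## B Proof of Theorem 4.1(a)

Let $x$ be a stable equilibrium. Translate $x$, the supports and the patches so that $x=0$. On block $j$, define

$$f_j=\psi_{\mathcal B_j},\qquad h_j=\psi_{\mathcal O_j},\qquad g_j=h_j-f_j.$$

We call $g_j$ the *gain*. Location $j$ is visible exactly when $g_j(0)>0$. If $\mathcal F_i$ is the family of layouts in $S_i$, then

$$\Psi=\sum_jf_j+G(g_1,\dots,g_L),\qquad G(g)=\sum_iw_i\max_{F\in\mathcal F_i}\sum_{j\in F}g_j.\tag{7}$$

Near the origin, $\Psi=\Psi(0)+\varphi_0$. By stability and homogeneity, $\Psi$ has local maxima arbitrarily close to the origin. Fix one, $y$, close enough that:

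- every patch attaining $f_j(y_j)$ or $h_j(y_j)$, called an *active* patch, also attains the corresponding maximum at $0$;
- all strict inequalities among the numbers $0,g_1(0),\dots,g_L(0)$ persist at $y$.

Let $f_j'(v)$, $h_j'(v)$ and $g_j'(v)$ denote directional derivatives at $y_j$. The first two are the maxima of $\langle v,\cdot\rangle$ over the active background patches and the active object patches. These patches have norms $d_B=\operatorname{dist}(x_j,\mathcal B_j)$ and $d_O=\operatorname{dist}(x_j,\mathcal O_j)$ respectively.

Let $r_j^+$ and $r_j^-$ be the right and left partial derivatives of $G$ in coordinate $j$, at $g(y)$. Local maximality in block $j$ gives

$$f_j'(v)+r_j^+\max\{g_j'(v),0\}+r_j^-\min\{g_j'(v),0\}\le0\qquad\text{for all }v.\tag{8}$$

**Lemma B.1.** *Write $I_j=I_j(x)$.*

1. *If $I_j\ge1/2$, some direction has $g_j'=-1$ and $f_j'\ge I_j$. Consequently $r_j^-\ge1/2$.*
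2. *If $I_j\le1/2$, then $r_j^+\le1/2$.*
3. *If $r_j^+=r_j^-=1$, then $x_j\in\mathcal O_j$. If $r_j^+=r_j^-=0$, then $x_j\in\mathcal B_j$.*
4. *If $r_j^+\ge1$ and $x_j\notin\mathcal O_j$, some direction has $g_j'=-1$ and $f_j'>1$.*
5. *If $I_j=1/2$, then $x_j$ is the midpoint of an object patch and a background patch.*

*Proof.* Let $b$ be an active background patch and $o$ an active object patch. We use the fact that the two sets of patches are disjoint.

1. In direction $b$, we have $f_j'=d_B^2$ and $-d_Bd_O\le h_j'<d_B^2$. Rescaling to $g_j'=-1$ gives $f_j'\ge d_B/(d_B+d_O)$. Then apply (8).
2. In direction $o$, we have $h_j'=d_O^2$ and $-d_Bd_O\le f_j'<d_O^2$. Hence (8) gives $r_j^+\le-f_j'/(d_O^2-f_j')\le I_j$.
3. In the first case, (8) says $h_j'\le0$ in every direction, which forces $o=0$. In the second it says $f_j'\le0$, which forces $b=0$.
4. In direction $o$, we have $h_j'>0$. If $g_j'\ge0$, the left side of (8) would be at least $h_j'$. So $g_j'<0$, and after rescaling $f_j'=1+h_j'>1$.
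5. Here $|o|=|b|>0$ and $g_j'(o)>0>g_j'(b)$. Some $v$ on the segment from $o$ to $b$ therefore has $g_j'(v)=0$. By (8),
$$0\ge f_j'(v)=h_j'(v)\ge\max\{\langle v,o\rangle,\langle v,b\rangle\}\ge|v|^2.$$
So $v=0$, and hence $o=-b$. ∎

*Proof of Theorem 4.1(a).* By Lemmas 3.4 and 3.5, the output is a stable equilibrium. Let $V$ be its set of visible locations. We may assume $|V|>K$.

Move each block $j\in V$ from $y_j$ by $\delta$ times the direction in Lemma B.1(1). For small $\delta$, each gain in $V$ falls by exactly $\delta$, and $\sum_jf_j$ rises by at least $\delta\sum_{j\in V}I_j$.

Every layout has at most $K$ objects, so each prompt's maximum in (7) falls by at most $K\delta$. The unconditional maximum falls by exactly $K\delta$, because the $K$ largest gains are positive and belong to $V$. Thus $G$ falls by at most $WK\delta+(1-W)K\delta=K\delta$. Since $y$ is a local maximum of $\Psi$, we obtain $\sum_{j\in V}I_j\le K$. ∎

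## C Proof of Theorem 5.1

We keep the notation of Appendix B. If $K_0=1$ and no location is visible, the output has form 3. We exclude this case from now on.

Write $g_{(1)}\ge\dots\ge g_{(L)}$ for the sorted gains, and put

$$\Gamma=\sum_{l=1}^K(g_{(l)})_+,\qquad\theta=(g_{(K)})_+.$$

Near the origin, the unconditional maximum in (7) equals $\Gamma$. Forcing an object at $i$ lowers it by $(\theta-g_i)_+$. Therefore

$$G=\Gamma-\sum_{i=1}^kw_i(\theta-g_i)_+.\tag{9}$$

We call the subtracted terms *penalties*. Gains are evaluated at $y$ unless stated otherwise, and $V$ is the set of visible locations of $x$.

**Case 1: $|V|\ge K$.** Here $\theta>0$. Let $A$, $E$ and $C$ be the sets of locations with gain above, equal to, and below $\theta$. Then $E\subseteq V$, and $q=K-|A|$ satisfies $1\le q\le|E|$.

For $j\in A$, both slopes $r_j^\pm$ equal $1$, so $x_j\in\mathcal O_j$. For unrequested $j\in C$, both equal $0$, so $x_j\in\mathcal B_j$.

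Let $W_C$ be the total weight of the requested locations in $C$. Lowering all gains in $E$ by a small $\delta$ lowers $\Gamma$ by $q\delta$ and $\theta$ by $\delta$. By local maximality, any directions with $g_j'=-1$ for all $j\in E$ satisfy

$$\sum_{j\in E}f_j'\le q-W_C.\tag{10}$$

Suppose $q\ge2$. Raising a single gain in $E$ leaves $\theta$ unchanged, so $r_j^+=1$ on $E$. By parts 1 and 4 of Lemma B.1, we can choose $f_j'\ge1$, with strict inequality unless $x_j\in\mathcal O_j$. Then (10) forces $|E|=q$, $W_C=0$, and $x_j\in\mathcal O_j$ throughout $E$.

Suppose $q=1$. Part 1 of the lemma gives $f_j'>1/2$ on $E$. So (10) forces $|E|=1$ and $W_C<1/2$, and hence $W_C=0$. Both slopes at the single location $j\in E$ are then $1$, so $x_j\in\mathcal O_j$.

In either case, $x$ is a scene with layout $A\cup E$. This layout has size $K$ and contains every request, which is form 1.

**Case 2: $|V|\le K-1$.** For $j\in V$, both slopes equal $1$, so $x_j\in\mathcal O_j$.

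If $I_j<1/2$, the gain $g_j$ is negative and affects neither $\Gamma$ nor $\theta$. Both slopes then equal $w_j$ if $j$ is requested, and $0$ otherwise. Part 2 of Lemma B.1 excludes the first possibility. So such a location is unrequested, and $x_j\in\mathcal B_j$.

Let $Y=\{j:I_j=1/2\}$. We have shown that all requests lie in $V\cup Y$. If $Y$ is empty, the output has form 1. Otherwise, parts 1 and 2 of the lemma give

$$r_j^+\le\tfrac12\le r_j^-\qquad(j\in Y).\tag{11}$$

Let $j$ have the largest gain in $Y$. If $g_j<0$, its two slopes are equal and belong to $\{0\}\cup[1,\infty)$, contradicting (11). So $g_j\ge0$, and raising $g_j$ raises $\Gamma$ at rate $1$.

If $|V|\le K-2$ or $Y=\{j\}$, raising $g_j$ changes no penalty. Then $r_j^+=1$, again contradicting (11). Hence $|V|=K-1$, $|Y|\ge2$, and $\theta$ is the largest gain in $Y$.

Suppose that some $l\in Y$ is unrequested. If $g_l$ is positive and strictly exceeds the other gains in $Y$, then both slopes at $l$ equal $1$ minus the total requested weight in $Y$. This number is either $1$ or nonpositive. In every other situation, $r_l^-=0$. Each alternative contradicts (11).

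So all locations in $Y$ are requested, and by part 5 of the lemma each is a midpoint. This is form 2.

**Ghosts have positive probability.** Let $k>K$, with $K\ge2$ or $K_0=0$. Construct $x$ as follows:

- put object patches at locations $1,\dots,K-1$;
- put background patches at locations beyond $k$;
- at each $j\in Y=\{K,\dots,k\}$, put the midpoint of a closest pair in $\mathcal O_j\times\mathcal B_j$.

By the triangle inequality, the members of that pair are the unique nearest patches of their types. Translate $x$ to the origin. Nearby, $h_j$ is constant for $j<K$, and $f_j$ is constant for $j>k$. For $j\in Y$, we have $f_j=\text{const}-g_j/2$ and $g_j(0)=0$. Formula (9) applies with $\theta=\max\{0,\max_{j\in Y}g_j\}$, and gives

$$\Psi-\Psi(0)=\Big(1-\frac{|Y|}2\Big)\theta-\sum_{j\in Y}\Big(w_j-\frac12\Big)(\theta-g_j)\le0.$$

So $x$ is a local minimizer of $\Phi$. By Lemma 3.4, it is the output with positive probability. ∎

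## D Proof of Theorem 6.1

Put $H=L+\overline W\Lambda$, $\delta=\sigma\sqrt{H/L}$, and $g_j=X_j-1/2$. Define

$$\chi_\delta(g)=\int_0^{g_+}\min\{r/\delta,1\}\,dr,\qquad\mathcal V=\sum_j\chi_\delta(g_j),\qquad\nu_j=\chi_\delta'(g_j)\in[0,1].$$

Then $g_+-\delta/2\le\chi_\delta(g)\le g_+$ and $0\le\chi_\delta''\le1/\delta$. Since $d\delta/d\tau=-\delta$, we also have $\partial_\tau\chi_\delta\le\delta/2$.

Let $s^*$ select the $K$ largest positive gains, or all positive gains if there are fewer than $K$. If there are none and $K_0=1$, let it select one largest gain. For every nondecreasing $\rho$ with $\rho(0)=0$, the scene $s^*$ maximizes $\sum_j\rho(g_j)s_j$ over $S_u$. Applying this to $\chi_\delta'$ and to $g\mapsto g-\delta\chi_\delta'(g)$ gives

$$0\le\langle\nu,s^*-s\rangle\le\langle g,s^*-s\rangle/\delta\qquad(s\in S_u).\tag{12}$$

The unconditional posterior is proportional to $p_u(s)e^{\langle g,s\rangle/\sigma^2}$. It therefore maximizes $\mathbb E_\pi\langle g,s\rangle-\sigma^2\mathrm{KL}(\pi\|p_u)$ over distributions $\pi$. Comparing it with the point mass at $s^*$ yields $\langle g,s^*-D_u\rangle\le\sigma^2\Lambda$.

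Every $D_i$ lies in $\operatorname{conv}S_u$. Together with (12), this gives

$$\langle\nu,D\rangle=\langle\nu,D_u\rangle+\sum_{i=1}^kw_i\langle\nu,D_i-D_u\rangle\le\langle\nu,s^*\rangle+\overline W\Lambda\sigma^2/\delta.$$

Moreover, $\langle\nu,s^*\rangle-\frac12\sum_j\nu_j\le K/2$, and convexity gives $\langle\nu,g\rangle\ge\mathcal V$. Hence

$$\langle\nu,D-X\rangle\le K/2-\mathcal V+\overline W\Lambda\sigma^2/\delta.$$

Apply Itô's formula, which is justified by mollifying $\chi_\delta$. The second-order term is at most $\eta^2\sigma^2L/\delta$, and the time derivative contributes at most $L\delta/2$. Since $\alpha\ge\max\{1,\eta^2\}$,

$$\frac d{d\tau}\mathbb E\mathcal V\le\alpha\Big(\frac K2-\mathbb E\mathcal V+\frac32\sigma\sqrt{HL}\Big).$$

Let $T=\log(\sigma_0/\sigma)$. Initially $\mathbb E\mathcal V\le L\sigma_0/2$. Also $e^{-\alpha T}\le\sigma/\sigma_0$ and $\int_0^T\alpha e^{-(\alpha-1)r}dr\le1+T$. Grönwall's inequality therefore gives

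$$2\,\mathbb E\mathcal V\le K+\sigma L+3\sigma(1+T)\sqrt{HL}.$$

Finally, $\sum_j(2X_j-1)_+\le2\mathcal V+L\delta$, where $L\delta=\sigma\sqrt{HL}$ and $L\le\sqrt{HL}$. Adding these terms gives the bound $K+\sigma(5+3T)\sqrt{HL}$. ∎
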